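# How Close Is Close Enough? Sharp Limits of Close Comparison Groups under Latent Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway, Dyal, Sant'Anna, and Tsyawo (2025) state that an untreated group with the treated group's joint distribution of $S$ pre-treatment outcomes recovers the ATT under latent unconfoundedness, once $S$ reaches the latent dimension $L$. I give a counterexample for every $S\ge L$ and determine what holds instead. Suppose that outcomes are bounded, errors are martingale differences, and the unknown outcome functions are Lipschitz and jointly satisfy a quantitative injectivity condition. If the two pre-treatment distributions are within $\varepsilon$ in total variation, the worst-case bias is of exact order $1/S+1/\sqrt{S\log(e/\varepsilon)}+\varepsilon$. This holds in every fixed latent dimension, without monotonicity or differentiability. With $n$ units per group, every uniformly valid confidence interval has expected length at least of order $1/S+1/\sqrt{S\log n}$ at a model in which all groups are identical. For $S\le n^{1/(2L+4)}$, one interval attains this length whenever there is a close comparison group or bounded latent overlap.

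## 1 Introduction

Panel data identification strategies rest on assumptions that are hard to choose between. Callaway, Dyal, Sant'Anna, and Tsyawo (2025), henceforth CDST, propose avoiding the choice. They look for an untreated group whose pre-treatment outcomes are distributed like those of the treated group, and then compare post-treatment means. Such a *close comparison group* is valid under difference-in-differences, change-in-changes, and lagged outcome unconfoundedness.

The most ambitious part of their proposal concerns latent unconfoundedness, under which untreated outcomes are noisy, time-varying, nonlinear functions of an $L$-dimensional unobservable. Their Proposition 1 states that matching the joint distribution of $S\ge L$ pre-treatment outcomes is enough in this case too. This paper determines how much of that robustness is available.

First, exact robustness fails for every $S$. I construct data in which all groups have the same joint distribution of outcomes, both before and after treatment. Under CDST's assumptions, these data are compatible with a positive, zero, or negative ATT.

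Second, approximate robustness holds at a sharp rate. I assume bounded outcomes, martingale difference errors, Lipschitz outcome functions, and a quantitative form of CDST's injectivity condition. The worst-case bias of a close comparison group is then of order $1/S$ in every fixed dimension. This is much smaller than $1/\sqrt S$, the usual accuracy with which $S$ noisy outcomes locate one unit's latent type. I also find the exact order of the bias for imperfect matches. Keeping the rate $1/S$ requires a mismatch that is exponentially small in $S$.

Third, no other method improves on these limits. In the same model, with $n$ units per group, the optimal rate for estimation and for uniformly valid inference is $1/S+1/\sqrt{S\log n}$. The lower bound holds for all $S\ge L$. The upper bound holds for $S\le n^{1/(2L+4)}$, provided that there is a close comparison group or that the latent distributions overlap.

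The main tool is an approximation theorem. Products of outcome functions from *distinct* periods approximate every Lipschitz function of the latent type to within $O(1/S)$, even when every period has a different, non-smooth, non-monotone outcome function.

### Related Work

The closest mathematical results concern repeated draws from one distribution per unit. Li, Rabani, Schulman, and Swamy (2015) and Tian, Kong, and Valiant (2017) obtain the rate $1/S$ for learning the mixing distribution. For binomial mixtures, Vinayak, Kong, Valiant, and Kakade (2019) obtain $1/S+1/\sqrt{S\log n}$, with lower bounds, for $S$ up to about $n^{2/9}$. My lower bounds adapt the moment-matching idea of this literature. Its upper bounds use the same known measurement function in every period. Products of these functions are then ordinary polynomials, and Jackson's theorem applies. That argument is unavailable when the functions are unknown and change over time. The main contribution here is that the rate survives in this much larger model.

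For measurement functions that differ across periods, Gordon and Schulman (2021) study finitely many latent types. Douglas (2001) and He (2023) prove qualitative asymptotic identification for monotone, one-dimensional item response models. Cui and Xu (2026) obtain superpolynomial identification rates in a different class of latent variable models.

In causal panel analysis, Ham and Miratrix (2022) compute the bias from matching on noisy pre-treatment outcomes in linear models. Feng (2020), Athey and Imbens (2025), and Deaner, Hsiang, and Zeleneev (2026) handle nonlinear factor models by finding similar units in long panels. Ishimaru (2026) obtains point identification in short panels under completeness. The bounds below hold at each finite $S$ and do not use completeness.

The proofs borrow the tests of Le Cam (1973) and Birgé (1983), the minimum distance method of Yatracos (1985), and a schedule for repeating tests across scales from phase estimation (Higgins et al., 2009).

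## 2 Setup

### 2.1 Notation and Assumptions

There are groups $G\in\{1,\dots,J\}$, with $J\ge2$, and periods $t=1,\dots,S+1$. Group 1 is treated in period $S+1$, when its observed outcome is $Y_{S+1}(1)$. All other observed outcomes $Y_t$ equal the untreated potential outcomes $Y_t(0)$.

Each unit has a latent type $\xi$ in a compact set $\mathcal X\subseteq[-1,1]^L$, with distribution $\mu_g$ in group $g$. On $\mathbb R^L$, $|\cdot|$ is the maximum norm.

**Assumption 1 (Latent unconfoundedness with martingale difference errors).** All outcomes lie in $[-1,1]$. There are functions $h_t:\mathcal X\to[-1,1]$ such that, for $t=1,\dots,S+1$,
$$\mathbb E[Y_t(0)\mid \xi,G,Y_1(0),\dots,Y_{t-1}(0)]=h_t(\xi).$$

**Assumption 2 (Quantitative injectivity).** Every $h_t$ is 1-Lipschitz, and
$$\frac1S\sum_{t=1}^S|h_t(x)-h_t(\tilde x)|\ge\kappa|x-\tilde x|\quad\text{for all }x,\tilde x\in\mathcal X.$$

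Write $H=(h_1,\dots,h_S)$. CDST assume that each error $Y_t(0)-h_t(\xi)$ is independent of $G$ given $\xi$, and that $H$ is injective. Assumption 1 adds a restriction on serial dependence, but it lets the variance and shape of the errors depend on the type, the group, and the past. Assumption 2 requires any two types to be distinguished in a non-negligible share of periods. Remark 3.1 shows that conditions of both kinds are needed.

Fix $L$, $J$, and $0<\kappa\le1/(12L)$, and let $S\ge L$. Let $\mathcal P_S$ be the set of models satisfying Assumptions 1 and 2. The set $\mathcal X$, the functions $h_t$, and the distributions $\mu_g$ are all unknown. Positive constants $c,C$ may change from line to line. They depend only on $L,\kappa,J$ and, in Section 5, on the confidence level.

### 2.2 Target Parameters

The target is $\mathrm{ATT}=\mathbb E[Y_{S+1}(1)-Y_{S+1}(0)\mid G=1]$. For $g\ge2$, CDST's estimand is $\tau_g=\mathbb E[Y_{S+1}\mid G=1]-\mathbb E[Y_{S+1}\mid G=g]$. Its bias is
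$$\tau_g-\mathrm{ATT}=\int h_{S+1}\,d(\mu_1-\mu_g).\tag{1}$$

Let $\varepsilon_g$ be the total variation (TV) distance between the distributions of $(Y_1,\dots,Y_S)$ in groups 1 and $g$. Group $g$ is a *close comparison group* if $\varepsilon_g=0$. This is the strongest of CDST's definitions, which they write as $g\in\mathcal G^*_{\rm dist}(S)$.

### 2.3 Overview of the Argument

Call a polynomial *multi-affine* if it is affine in each coordinate separately. For any such $p$, applying Assumption 1 backward from the last period gives
$$\mathbb E\big[p(Y_1(0),\dots,Y_{S+1}(0))\mid\xi,G\big]=p\big(h_1(\xi),\dots,h_{S+1}(\xi)\big).\tag{2}$$
The next result builds, from such polynomials, something that behaves like a very accurate measurement of $\xi$. It covers two models at once, which is needed in Sections 4 and 5.

**Proposition 1.** *Let $H:\mathcal X\to[-1,1]^S$ and $H':\mathcal X'\to[-1,1]^S$ satisfy Assumption 2, and let $1\le k\le S$. There are finitely many multi-affine polynomials $\pi_z$ with $\sum_z\pi_z\equiv1$, and points $x_z\in\mathcal X$ and $x_z'\in\mathcal X'$, such that:*

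*(i) every $\pi_z$ is nonnegative on $H(\mathcal X)\cup H'(\mathcal X')$;*

*(ii) $\sum_z\pi_z(H(x))\,|x-x_z|\le C/k$ on $\mathcal X$, and $\sum_z\pi_z(H'(x))\,|x-x'_z|\le C/k$ on $\mathcal X'$;*

*(iii) $\sum_z|\pi_z(v)|\le e^{Ck^2/S}$ for all $v\in[-1,1]^S$;*

*(iv) $\big|\sum_z\pi_z(v)f(x_z)\big|\le C+Ck^{-1}e^{Ck^2/S}$ for all $v\in[-1,1]^S$ and all 1-Lipschitz $f:\mathcal X\to[-1,1]$.*

All proofs are in Appendix A. At a noiseless outcome path, the $\pi_z$ are probabilities that locate the type to within $O(1/k)$. At a noisy path they may be negative, which is why they can beat the accuracy $1/\sqrt S$. By (2), the noise does not affect their group averages. Parts (iii) and (iv) bound how much they amplify a discrepancy between distributions.

## 3 The Bias of Close Comparison Groups

**Theorem 1.** *For every $S\ge L\ge1$, there are models $P_0,P^+,P^-\in\mathcal P_S$ with the same distribution of observed data and with*
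$$\mathrm{ATT}(P_0)=0,\qquad \mathrm{ATT}(P^\pm)=\pm\frac1{64(S+2)}.$$
*In each of them:*

*(i) $(Y_1,\dots,Y_{S+1})$ has the same continuous distribution in all groups, so every untreated group is a close comparison group and $\tau_g=0$;*

*(ii) given $\xi$, the untreated outcomes are mutually independent and independent of $G$;*

*(iii) $H$ is linear and injective, and $1/2\le d\mu_1/d\mu_g\le3/2$.*

The models $P^\pm$ satisfy CDST's Assumptions Lat. Unc.-1 and Lat. Unc.-2, so they contradict the latent unconfoundedness entry of CDST's Proposition 1. The proof of that entry infers equal latent distributions from equal outcome distributions. Injectivity of the conditional *mean* does not justify this step. It is valid under completeness, for example when $H$ is injective and the error vector is independent of $(\xi,G)$ with a nonvanishing characteristic function. The example does not affect the other entries of their proposition.

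No placebo test can detect the problem. Under $P_0$ the groups are identical, so all five identification strategies considered by CDST hold, and $P^\pm$ generate exactly the same data.

The next theorem replaces the failed statement.

**Theorem 2.** *For all $S\ge L$, $\varepsilon\in[0,1]$, and $g\ge2$,*
$$c\,\omega(S,\varepsilon)\le\sup_{P\in\mathcal P_S:\ \varepsilon_g\le\varepsilon}|\tau_g-\mathrm{ATT}|\le C\,\omega(S,\varepsilon),\qquad \omega(S,\varepsilon)=\frac1S+\frac1{\sqrt{S\log(e/\varepsilon)}}+\varepsilon,$$
*where $\omega(S,0)=1/S$.*

Thus the example in Theorem 1 is as bad as possible, up to a constant. The latent dimension affects the constant but not the exponent. The middle term shows how fragile an exact match is. A mismatch of $\varepsilon=S^{-100}$ already raises the worst-case bias from order $1/S$ to order $1/\sqrt{S\log S}$.

**Remark 3.1 (Role of the assumptions).** Start from Theorem 1 with $L$ pre-treatment periods. Adding periods of pure noise preserves Assumption 1 and injectivity. Adding exact copies of the first $L$ outcomes, in rotation, preserves Assumption 2 and CDST's assumptions. In both cases the bias remains $1/(64(L+2))$ for every $S$.

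**Remark 3.2 (Uncorrelated errors do not give the rate $1/S$).** Let $L=1$, $S\ge2$, and $a=(192S)^{-1/2}$. Take the following independent variables: $U=\pm2a$ with probability $1/2$ each; $V=0$ with probability $3/4$ and $V=\pm4a$ with probability $1/8$ each; and $u_1,\dots,u_{S+1}$ uniform on $[-1/4,1/4]$. In every group, set
$$Y_t=U+V+u_t-S^{-1}\textstyle\sum_{s\le S}u_s\quad(t\le S),\qquad Y_{S+1}(0)=|\xi|+u_{S+1},$$
with $\xi=U$ in group 1 and $\xi=V$ elsewhere. Then $\varepsilon_g=0$ and $h_t(x)=x$ for $t\le S$. Given $(\xi,G)$, distinct pre-treatment errors have covariance $4a^2-1/(48S)=0$. The bias is $\mathbb E|U|-\mathbb E|V|=(192S)^{-1/2}$.

## 4 Identification without Close Comparison Groups

Close comparison groups may not exist, so it is natural to ask whether the rate $1/S$ requires one. For $\Gamma\ge1$, let $\mathcal P_S(\Gamma)$ contain the models in $\mathcal P_S$ that have a close comparison group *or* satisfy the latent overlap condition $\mu_1\le\Gamma\sum_{g\ge2}\mu_g$.

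**Theorem 3.** *If $P\in\mathcal P_S(\Gamma)$ and $P'\in\mathcal P_S$ generate the same distribution of observed data, then*
$$|\mathrm{ATT}(P)-\mathrm{ATT}(P')|\le C\Gamma/S.$$

The rival model $P'$ may have entirely different outcome functions, and it need not satisfy overlap. By Theorem 1, the order $1/S$ is sharp even when both conditions hold. A close comparison group therefore gives the same worst-case rate as latent overlap. Its advantages are that it is a property of observables and that a simple difference in means attains the rate.

## 5 Estimation and Inference

Suppose that independent random samples of $n\ge2$ units are observed from each group. Fix $\alpha\in(0,1/4]$, allow procedures to be randomized, and define
$$r_{n,S}=\frac1S+\frac1{\sqrt{S\log n}}.$$

**Theorem 4.** *(i) Let $S\ge L$. Every confidence interval with coverage at least $1-\alpha$ throughout $\mathcal P_S(2)$ has expected length at least $c\,r_{n,S}$ under the model $P_0$ of Theorem 1. Every estimator has worst-case mean absolute error at least $c\,r_{n,S}$ on $\mathcal P_S(2)$.*

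*(ii) Let $L\le S\le n^{1/(2L+4)}$. There is a confidence interval with coverage at least $1-\alpha$ throughout $\mathcal P_S$ that has the following property. For every $\Gamma\ge1$ and $P\in\mathcal P_S(\Gamma)$, its expected length and the mean absolute error of its midpoint are at most $C\Gamma r_{n,S}$.*

By part (i), intervals of length $O(n^{-1/2})$, such as those suggested by CDST's Theorem 2, cannot be uniformly valid in this model unless $S$ is at least of order $n/\log n$.

The interval in part (ii) collects the treatment effects of all models that fit the data. It is valid whether or not a close comparison group exists, and it does not require knowledge of $\Gamma$. It establishes the rate, but it is not a practical algorithm.

**Remark 5.1 (Completeness does not restore uniform inference).** Part (i) still holds, with $P_0$ slightly perturbed, if attention is restricted to models in which the groups share a conditional outcome distribution and equal pre-treatment distributions force equal latent distributions. The argument is in the spirit of Canay, Santos, and Shaikh (2013).

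## 6 Conclusion

Under latent unconfoundedness, no finite number of perfectly matched periods guarantees that a comparison group is exactly valid. Under Assumptions 1 and 2, a perfect match over $S$ periods guarantees a bias of order $1/S$, and no better. In samples with $S\le n^{1/(2L+4)}$, the best uniform guarantee is of order $1/S+1/\sqrt{S\log n}$. I have not determined the optimal rate in longer panels or the best dependence of the constants on $L$ and $\kappa$.

## A Proofs

### A.1 Approximation Proofs

The construction has three steps. Lemma 1 splits the periods into informative blocks. Lemma 2 turns a block of about $m$ periods into a coin that distinguishes types only $1/m$ apart. These coins then drive a search over successively finer scales.

I repeatedly use the following volume bound. A subset of $\mathbb R^L$ with diameter at most $d_1$ and pairwise distances at least $d_0$ has at most $(1+d_1/d_0)^L$ points. A *$d$-net* of a set is a subset that comes within $d$ of every point of the set. A maximal subset with pairwise distances at least $d$ is a $d$-net.

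Put $\lambda=\kappa/4$ and $\mathcal M=H(\mathcal X)\cup H'(\mathcal X')$. Call $A\subseteq\{1,\dots,S\}$ an *$m$-block* if it has at most $2m$ elements and both $H$ and $H'$ satisfy
$$\sum_{t\in A}|h_t(x)-h_t(\tilde x)|\ge\lambda m|x-\tilde x|\quad\text{whenever }|x-\tilde x|\ge1/S.\tag{3}$$

**Lemma 1 (Informative blocks).** *There is a constant $S_0\ge2$ such that the following holds for $S\ge S_0$. If $m_1,\dots,m_I\ge S^{1/4}$ and $\sum_i m_i\le S$, there are disjoint sets $A_1,\dots,A_I$ such that $A_i$ is an $m_i$-block.*

**Proof.** Assign periods independently, sending each to $A_i$ with probability $m_i/S$ and leaving it unassigned with the remaining probability. Take $d$-nets of $\mathcal X$ and $\mathcal X'$ with $d=\kappa/(20S)$ and at most $CS^L$ points each.

For distinct points $x,\tilde x$ of one net, the quantity $\sum_{t\in A_i}|h_t(x)-h_t(\tilde x)|/|x-\tilde x|$ is a sum of independent $[0,1]$-valued variables with mean at least $\kappa m_i$. By the Chernoff bound, it is below $\kappa m_i/2$ with probability at most $e^{-\kappa m_i/8}$. Likewise, $A_i$ has more than $2m_i$ elements with probability at most $e^{-m_i/3}$. There are at most $CS^{2L+1}$ such events, so for large $S$ some assignment avoids all of them.

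For arbitrary $x,\tilde x$, pass to nearest net points. The left side of (3) is then at least
$$\tfrac12\kappa m_i(|x-\tilde x|-2d)-4m_id\ \ge\ \tfrac12\kappa m_i|x-\tilde x|-5m_id.$$
This is at least $\lambda m_i|x-\tilde x|$ when $|x-\tilde x|\ge1/S$. ∎

**Lemma 2 (A sensitive coin).** *There is a constant $\beta>0$ with the following property. Let $S\ge2$, let $A$ be an $m$-block with $1\le m\le S$, and let $x^+,x^-\in\mathcal X$ satisfy $\rho:=|x^+-x^-|\ge1/m$. There is a multi-affine $\phi$, depending only on the coordinates in $A$, such that:*

*(a) $|\phi|\le1$ on $\mathcal M$;*

*(b) $\pm\phi(H(x))\ge\beta$ whenever $x\in\mathcal X$ and $|x-x^\pm|\le\lambda\rho/8$;*

*(c) $|\phi|\le\exp(1/(m\rho^2))$ on $[-1,1]^S$.*

**Proof.** Restrict all vectors, and the set $\mathcal M$, to the coordinates in $A$. Let $\|\cdot\|$ be the Euclidean norm on these coordinates, and put
$$R=m\rho\ge1,\qquad \bar v=\tfrac12\big(H(x^+)+H(x^-)\big).$$

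*Step 1: Counting.* Let $\mathcal N$ be a maximal subset of $\mathcal M$ with pairwise Euclidean distances at least $R$. Suppose that $H(x)$ and $H(\tilde x)$ are distinct points of $\mathcal N$ within $jR$ of $\bar v$. The Lipschitz condition gives
$$|x-\tilde x|\ge R/\sqrt{2m}\ge1/S.$$
Then (3) and the Cauchy–Schwarz inequality give $|x-\tilde x|\le(4j/\lambda)R/\sqrt{2m}$. The same holds for $H'$. Hence at most $2(1+4j/\lambda)^L$ points of $\mathcal N$ lie within $jR$ of $\bar v$.

*Step 2: A localizing event.* For $v\in[-1,1]^A$, let $Z$ have independent coordinates, with $Z_t=0$ with probability $1/2$ and $Z_t=\pm2$ with probabilities $(1\pm v_t)/4$. Then $\mathbb E_vZ=v$. For any vector $w$, Hoeffding's inequality gives
$$\mathrm P_v\big(\pm\langle Z-v,w\rangle\ge\|w\|^2/4\big)\le e^{-\|w\|^2/128}.\tag{4}$$
Let $K\ge16$ be an integer, to be chosen below. Let $E$ be the event that
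$$\langle Z-\bar v,w-\bar v\rangle\le\tfrac12\|w-\bar v\|^2\quad\text{for all }w\in\mathcal N\text{ with }\|w-\bar v\|\ge KR.$$

If $\|v-\bar v\|\le2R$, then $\langle v-\bar v,w-\bar v\rangle\le\|w-\bar v\|^2/4$ for each such $w$. By (4), Step 1, and $R\ge1$,
$$\mathrm P_v(E^c)\le p_K:=\sum_{j\ge K}2\big(1+4(j+1)/\lambda\big)^Le^{-j^2/128}.\tag{5}$$

If instead $v\in\mathcal M$ and $\|v-\bar v\|\ge(K+1)R$, choose $w\in\mathcal N$ within $R$ of $v$. Then $\|w-\bar v\|\ge\max\{KR,\|v-\bar v\|/2\}$ and $\langle v-\bar v,w-\bar v\rangle\ge\frac34\|w-\bar v\|^2$. By (4),
$$\mathrm P_v(E)\le e^{-\|v-\bar v\|^2/512}.\tag{6}$$

Put $\eta=1/(K+1)$. Since $Kp_K\to0$, one can fix $K$, depending only on $L$ and $\kappa$, such that $\eta^2\le3\lambda/16$ and $2p_K\le\eta\lambda/64$.

*Step 3: The polynomial.* Let $\theta=\eta/R$ and $u_t=\operatorname{sign}\big(h_t(x^+)-h_t(x^-)\big)(v_t-\bar v_t)$. With $\mathrm i=\sqrt{-1}$, define
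$$\phi(v)=\frac12\operatorname{Im}\,\mathbb E_v\Big[\mathbf 1_E\prod_{t\in A:\,Z_t=0}(1+\mathrm i\theta u_t)\Big].$$
The expectation is a sum over a set of values of $Z$ that does not depend on $v$. In each term, coordinate $t$ contributes one affine factor, either $(1\pm v_t)/4$ or $(1+\mathrm i\theta u_t)/2$. Thus $\phi$ is multi-affine.

The product inside the expectation has modulus at most $\exp(\theta^2\|v-\bar v\|^2/2)$. On the cube, $\|v-\bar v\|^2\le8m$, which gives (c). If $\|v-\bar v\|\le(K+1)R$, the modulus is at most $e^{1/2}<2$, so $|\phi(v)|\le1$. For the remaining $v\in\mathcal M$, the same conclusion follows from (6) and $\theta^2/2\le1/512$. This proves (a).

For (b), let $v=H(x)$ with $|x-x^+|\le\lambda\rho/8$. Then $|v_t-\bar v_t|\le\rho$, so $\|v-\bar v\|\le2R$ and $\sum_t|u_t|\le2R$. By (3),
$$\sum_tu_t\ge\tfrac12\lambda m\rho-2m\cdot\lambda\rho/8=\lambda R/4.$$
Without the factor $\mathbf 1_E$, the expectation equals $\prod_t(1+\mathrm i\theta u_t/2)$. This number has modulus at least one, and its argument satisfies
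$$\eta\ \ge\ \sum_t\arctan(\theta u_t/2)\ \ge\ \frac{\eta\lambda}8-\frac{\eta^3}3\ \ge\ \frac{\eta\lambda}{16},$$
where the first two inequalities use $\sum_t|\theta u_t/2|\le\eta$, and the second also uses $\arctan s\ge s-|s|^3/3$. Its imaginary part is therefore at least $\eta\lambda/32$. By (5), restoring $\mathbf 1_E$ changes the expectation by at most $2p_K\le\eta\lambda/64$. Hence $\phi(v)\ge\beta:=\eta\lambda/128$. Near $x^-$, one has $\sum_tu_t\le-\lambda R/4$, and the argument is symmetric. ∎

**Proof of Proposition 1.** A *coin* is a pair of weights $(1\pm\phi(v))/2$ attached to the results $\pm1$, with $\phi$ from Lemma 2. The two weights always sum to one. They are probabilities when $v\in\mathcal M$. On the cube, their absolute values sum to $\max\{1,|\phi(v)|\}\le\exp(1/(m\rho^2))$.

*Step 1: The search.* Let $r_j=2^{1-j}$, and start at any $\hat x_0\in\mathcal X$. At stage $j=1,\dots,D$, proceed as follows.

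1. Take an ordered $(\lambda r_j/16)$-net of $\{x\in\mathcal X:|x-\hat x_{j-1}|\le r_{j-1}\}$ with at most $C_1$ points. By the volume bound, $C_1$ can be taken to be a constant integer.
2. Each pair of net points at distance at least $r_j/2$ plays a match. Label the pair $x^+,x^-$, and toss $q_0(D-j+1)$ coins for it, each built on an unused $m_j$-block. The winner is $x^+$ if the results have a positive sum, and $x^-$ otherwise.
3. Let $\hat x_j$ be the first net point that loses no match. If there is none, let $\hat x_j=\hat x_{j-1}$.

Here $q_0$ is a constant integer with $C_1e^{-q_0\beta^2/2}\le1/4$. Note that $|\hat x_j-\hat x_{j-1}|\le r_{j-1}$ always holds. After stage $D$, run the same search for $(\mathcal X',H')$ on further unused blocks.

*Step 2: There are enough periods.* Set
$$D=\lfloor\log_2(\gamma k)\rfloor,\qquad m_j=\gamma S\,2^{-(D-j)/2},$$
where the constant $\gamma\in(0,1)$ satisfies $2C_1^2q_0\gamma\sum_{i\ge0}(i+1)2^{-i/2}\le1$.

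If $\gamma k<2$ or $S<\max\{S_0,\gamma^{-2}\}$, then $k$ is bounded by a constant, and the single polynomial $\pi\equiv1$ proves the proposition. Otherwise, $2^D\le\gamma S$ gives $m_j\ge\sqrt{\gamma S}\ge S^{1/4}$ and $m_j\ge2^j$. Lemma 1 then supplies $C_1^2q_0(D-j+1)$ $m_j$-blocks for stage $j$ of each search, all mutually disjoint. Every match at stage $j$ has $\rho\ge2^{-j}\ge1/m_j$, so Lemma 2 applies.

*Step 3: The polynomials.* Let $z$ range over the complete records of coin results in both searches. Let $x_z$ and $x'_z$ be the two final points, and let $\pi_z$ be the product of the coin weights along $z$. The blocks along any record are disjoint, so $\pi_z$ is multi-affine. Summing out the coins from last to first gives $\sum_z\pi_z\equiv1$. Lemma 2(a) gives (i).

*Step 4: Accuracy.* At $v=H(x)$, all weights are probabilities, so the search is an ordinary random process. Condition on a history with $|x-\hat x_{j-1}|\le r_{j-1}$, which holds automatically for $j=1$. Some net point $x^*$ is within $\lambda r_j/16$ of $x$. By Lemma 2(b) and Hoeffding's inequality, the probability that $x^*$ loses a match is at most
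$$C_1e^{-q_0(D-j+1)\beta^2/2}\le4^{-(D-j+1)}.$$
If $x^*$ loses no match, then every unbeaten point is within $r_j/2$ of it, and so $|x-\hat x_j|\le r_j$.

If this last inequality first fails at stage $j$, the final error is at most $r_{j-1}+\sum_{i\ge j}r_{i-1}\le3r_{j-1}$. The expected final error is therefore at most
$$r_D+\sum_{j=1}^D3r_{j-1}4^{-(D-j+1)}\le4r_D\le C/k.$$
The same argument applies to the second search at $v=H'(x)$. This proves (ii).

*Step 5: Size on the cube.* The exponents $1/(m_j\rho^2)$ of the coins tossed at stage $j$ sum to at most
$$C(D-j+1)\frac{4^j}{m_j}\le C(D-j+1)2^{-(D-j)/2}\,\frac{2^{j+D}}S\le C\,\frac{2^jk}S.$$
Consequently, the absolute weights of all partial records through stage $j$ sum to at most $e^{C2^jk/S}$. Taking $j=D$ in both searches gives (iii).

For (iv), write $f(x_z)=f(\hat x_0)+\sum_j\big(f(\hat x_j)-f(\hat x_{j-1})\big)$. The $j$th increment has absolute value at most $r_{j-1}$, and it depends only on the record through stage $j$. Summing out the later coins gives
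$$\Big|\sum_z\pi_z(v)f(x_z)\Big|\le1+\sum_{j=1}^D2^{2-j}e^{C2^jk/S}\le C+C\frac kS\,e^{Ck^2/S},$$
where the last step treats the terms with $2^j\le S/k$ and $2^j>S/k$ separately. Since $k/S\le k^{-1}e^{k^2/S}$, (iv) follows. ∎

### A.2 Close Comparison Group Proofs

**The examples.** Let $\nu$ be the distribution of $\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\vartheta)=\cos j\vartheta$. For an integer $k\ge2$, put
$$w_k(x)=(1-x^2)T_{k+2}(x)=\tfrac12T_{k+2}(x)-\tfrac14T_k(x)-\tfrac14T_{k+4}(x).$$
Under $\nu$, the function $w_k$ is orthogonal to every polynomial of degree less than $k$, and $\int w_k^2\,d\nu=3/16$. On $[-1,1]$, it satisfies $|w_k|\le1$ and $|w_k'|\le k+4\le5k$.

For $|u|\le1/3$, the density $q(y\mid u)=(1+3uy)/2$ on $[-1,1]$ has mean $u$. Let $\ell(1),\dots,\ell(S)$ cycle through $1,\dots,L$, and let $\ell(S+1)=1$.

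In the model $P_0$, $\mathcal X=[-1,1]^L$ and $\xi\sim\nu^{\otimes L}$ in every group. Given $(\xi,G)$, the untreated outcomes are independent with densities $q(\cdot\mid h_t(\xi))$, where $h_t(\xi)=\xi_{\ell(t)}/6$. The treated outcome is a further independent draw from $q(\cdot\mid\xi_1/6)$.

The models $P_k^\pm$ differ from $P_0$ in two ways:
$$d\mu_1=\big(1+\tfrac12w_k(x_1)\big)\,d\nu^{\otimes L},\qquad h_{S+1}(x)=\frac{x_1}6\mp\frac{w_k(x_1)}{6k}.$$
The conditional distribution of the treated outcome is unchanged.

The new $h_{S+1}$ is 1-Lipschitz and bounded by $1/3$. Each coordinate of $\xi$ is used in at least $S/(2L)$ pre-treatment periods, so Assumption 2 holds. All of these models therefore belong to $\mathcal P_S(2)$. By orthogonality and (1), under $P_k^\pm$,
$$\mathrm{ATT}=\pm\frac1{64k},\qquad\tau_g-\mathrm{ATT}=\mp\frac1{64k}.\tag{7}$$

**Lemma 3 (Indistinguishability).** *In each group, the distributions of a unit's observed outcomes under $P_0$ and $P_k^\pm$ are within $e^{-k^2/(8S)}$ in total variation. They are equal if $k\ge S+2$.*

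**Proof.** Define
$$I_d=\int\Big|\int w_k(x)\prod_{t=1}^dq(y_t\mid x/6)\,d\nu(x)\Big|\,dy.$$
Subtract the two observed densities, and integrate out the periods that do not use $\xi_1$. The $L^1$ distance is $I_d/2$ in group 1 and $I_{d-1}/(4k)$ in the other groups, where $d\le S+1$ is the number of periods that use $\xi_1$. By orthogonality, $I_d=0$ for $d<k$. It remains to bound $I_d$ when $k\le d\le S+1$.

Let $F(y)$ be the sign of the inner integral. Then $I_d=\int w_k\,p\,d\nu$ for the polynomial
$$p(x)=\int F(y)\prod_{t=1}^d\frac{1+xy_t/2}2\,dy.$$
For complex $x=a+\mathrm ib$ with $|a|\le3/2$ and $|y|\le1$, one has $|1+xy/2|\le1+ay/2+b^2y^2/2$. Hence $|p(x)|\le(1+b^2/6)^d$.

In the identity $\int pT_j\,d\nu=(2\pi)^{-1}\int_0^{2\pi}p(\cos\vartheta)e^{\mathrm ij\vartheta}\,d\vartheta$, shift the contour by $\mathrm is$, where $s=k/(2(S+1))\le1/2$. Since $\cosh s\le3/2$ and $\sinh^2s\le3s^2/2$, for $j\ge k$ this gives
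$$\Big|\int pT_j\,d\nu\Big|\le\exp\big((S+1)s^2/4-ks\big)\le e^{-k^2/(8S)}.$$
The absolute values of the Chebyshev coefficients of $w_k$ sum to one, so $I_d$ satisfies the same bound. ∎

**Proof of Theorem 1.** Take $P^\pm=P^\pm_{S+2}$, and apply (7) and Lemma 3. ∎

**Proof of Theorem 2.** *Upper bound.* Apply Proposition 1 with $H'=H$, and put $p=\sum_z\pi_z\,h_{S+1}(x_z)$. Parts (i) and (ii) give $|p\circ H-h_{S+1}|\le C/k$. Therefore, for a constant $C_2$,
$$\begin{aligned}|\tau_g-\mathrm{ATT}|&\le C/k+\big|\mathbb E[p(Y_1,\dots,Y_S)\mid G=1]-\mathbb E[p(Y_1,\dots,Y_S)\mid G=g]\big|\\&\le C/k+C\varepsilon+C\varepsilon\,k^{-1}e^{C_2k^2/S},\end{aligned}$$
where the first inequality uses (1) and (2), and the second uses part (iv) and $\varepsilon_g\le\varepsilon$.

Choose $k=\min\{S,\sqrt{S\log(e/\varepsilon)/C_2}\}$, with $k=S$ if $\varepsilon=0$. Then $\varepsilon e^{C_2k^2/S}\le e$, so the bias is at most $C(1/k+\varepsilon)\le C\omega(S,\varepsilon)$. If this $k$ is below one, the same bound holds because the bias is at most two.

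*Lower bound.* Under $P_k^+$, group $g$ has the pre-treatment distribution that all groups have under $P_0$. Lemma 3 therefore also bounds $\varepsilon_g$. Three models with $\varepsilon_g\le\varepsilon$ give the three terms of $\omega$:

1. By (7), $P_{S+2}^+$ has absolute bias at least $c/S$.
2. For $\varepsilon>0$, $P_k^+$ with $k=\lceil\sqrt{8S\log(e/\varepsilon)}\rceil$ has absolute bias at least $c/\sqrt{S\log(e/\varepsilon)}$.
3. The model obtained from $P_0$ by setting $d\mu_1=(1+\varepsilon x_1)\,d\nu^{\otimes L}$ has bias $\varepsilon/12$.

The largest of these biases is at least $c\,\omega(S,\varepsilon)$. ∎

### A.3 Identification and Inference Proofs

Given a unit's data, draw independent signs $W_t\in\{-1,1\}$ with means $Y_t$, for $t=1,\dots,S+1$. For treated units, give $W_{S+1}$ mean zero instead. By (2), the distribution of $W$ in group $g$ is
$$Q_g(w)=\int\prod_{t=1}^{S+1}\frac{1+w_th_t(x)}2\,d\mu_g(x),\tag{8}$$
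with $h_{S+1}$ replaced by zero when $g=1$. Write $\psi(P)=\int h_{S+1}\,d\mu_1$ for the treated group's counterfactual mean.

**Lemma 4 (Stability).** *Let $P\in\mathcal P_S(\Gamma)$ and $P'\in\mathcal P_S$ satisfy $\mathrm{TV}(Q_g,Q_g')\le\delta$ for all $g$. There is a constant $C_3$ such that, for $1\le k\le S$,*
$$|\psi(P)-\psi(P')|\le C\Gamma\big(1/k+\delta e^{C_3k^2/S}\big).$$

**Proof.** Apply Proposition 1 to the two models. Let $M=e^{C_3k^2/S}$ be the bound in part (iii), and put $f_z=h_{S+1}(x_z)$ and $f'_z=h'_{S+1}(x'_z)$. Define
$$a_g(z)=\int\pi_z(H(x))\,d\mu_g(x),\qquad b_g(z)=\int\pi_z(H(x))\,h_{S+1}(x)\,d\mu_g(x),$$
and define $a'_g,b'_g$ in the same way under $P'$.

By (8), $a_g(z)$ is the mean of $\pi_z(W_1,\dots,W_S)$ under $Q_g$. For $g\ge2$, $b_g(z)$ is the mean of $\pi_z(W_1,\dots,W_S)W_{S+1}$. Part (iii) therefore gives
$$\sum_z|a_g(z)-a'_g(z)|\le2\delta M\quad(g\ge1),\qquad\sum_z|b_g(z)-b'_g(z)|\le2\delta M\quad(g\ge2).$$
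Parts (i) and (ii) give $a_g,a'_g\ge0$ and, for all $g$,
$$\sum_z|b_g(z)-a_g(z)f_z|\le C/k,\qquad\sum_z|b'_g(z)-a'_g(z)f'_z|\le C/k.$$
By the triangle inequality, for $g\ge2$,
$$\sum_za_g(z)|f_z-f'_z|\le C/k+4\delta M.\tag{9}$$

Next, $a_1(z)\le\Gamma\sum_{g\ge2}a_g(z)$. Under latent overlap, this holds because $\pi_z\circ H\ge0$. If $g$ is a close comparison group, it holds because $a_1=a_g$ by (2).

Finally, $\psi(P)=\sum_zb_1(z)$ and $\psi(P')=\sum_zb'_1(z)$. Hence
$$|\psi(P)-\psi(P')|\le C/k+2\delta M+\sum_za_1(z)|f_z-f'_z|,$$
and (9) completes the proof. ∎

**Proof of Theorem 3.** The observed distribution determines every $Q_g$ and $\mathbb E[Y_{S+1}\mid G=1]$. Apply Lemma 4 with $\delta=0$ and $k=S$. ∎

**Proof of Theorem 4(i).** Let $k=\min\{S+2,\lceil\sqrt{8S\log(8Jn)}\rceil\}$ and $\Delta=1/(64k)$, so that $\Delta\ge c\,r_{n,S}$. By Lemma 3, the distributions of the full sample under $P_0$ and $P_k^+$ are within $1/8$ in total variation. The two ATTs are $0$ and $\Delta$.

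Under $P_0$, a valid interval therefore contains both values with probability at least $1-2\alpha-1/8\ge3/8$. Its expected length is at least $3\Delta/8$. Similarly, the mean absolute errors of any estimator under the two models sum to at least $7\Delta/8$. ∎

**Proof of Theorem 4(ii).** Put $\delta=n^{-1/(2L+4)}$, so that $S\le1/\delta$.

*Step 1: A finite cover.* Let $\mathcal Q$ be the set of all distributions (8) arising from $\mathcal P_S$. Two product distributions on signs, with mean vectors $v$ and $v'$, are within $\frac12\sum_t|v_t-v'_t|$ in total variation.

Partition $[-1,1]^L$ into $N\le C\delta^{-2L}$ cells of diameter at most $\delta/(S+1)$. Modify a member of $\mathcal Q$ in three steps:

1. Move the latent mass of each cell to one point of $\mathcal X$ in that cell.
2. Round the resulting values of the $h_t$ toward zero, to multiples of $\delta/(S+1)$.
3. Round the cell masses up or down to multiples of $1/\lceil N/\delta\rceil$, preserving their sum.

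Each step costs at most $\delta/2$ in total variation. Thus $\mathcal Q$ has a $2\delta$-cover $\mathcal C$ with
$$\log|\mathcal C|\le CNS\log n\le C\delta^{-(2L+1)}\log n.$$

Let $\mathcal E$ consist of the sets $\{w:Q(w)>\tilde Q(w)\}$ for $Q,\tilde Q\in\mathcal C$, and put $d(Q,\tilde Q)=\max_{E\in\mathcal E}|Q(E)-\tilde Q(E)|$. Then $d\le\mathrm{TV}$, with equality on $\mathcal C$. It follows that $\mathrm{TV}\le d+8\delta$ on $\mathcal Q$.

*Step 2: The interval.* Let $\widehat Q_g$ be the empirical distribution of the signs in group $g$, and let $\bar Y$ be the treated group's sample mean in period $S+1$. Say that $P'\in\mathcal P_S$ *fits* if $d(Q'_g,\widehat Q_g)\le\delta$ for all $g$. Report
$$\Big[\bar Y-\sup_{P'\text{ fits}}\psi(P')-\delta,\ \ \bar Y-\inf_{P'\text{ fits}}\psi(P')+\delta\Big],$$
or $\{0\}$ if no model fits. The endpoints are measurable because the signs take finitely many values.

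*Step 3: Coverage.* Let $\Omega$ be the event that the true model fits and that $\bar Y$ is within $\delta$ of its mean. On $\Omega$, the interval contains the ATT. By Hoeffding's inequality,
$$\mathrm P(\Omega^c)\le2J|\mathcal C|^2e^{-2n\delta^2}+2e^{-n\delta^2/2}.$$
Since $n\delta^2=\delta^{-(2L+2)}$, this is at most $1/n\le\alpha$ once $n$ exceeds a constant $n_0$. For $n\le n_0$, report $[-2,2]$ instead. This suffices because $r_{n,S}$ is then bounded away from zero.

*Step 4: Length.* Let $P\in\mathcal P_S(\Gamma)$. On $\Omega$, every fitting model satisfies $\mathrm{TV}(Q_g,Q'_g)\le10\delta$ for all $g$. Apply Lemma 4 with
$$k=\min\big\{S,\sqrt{S\log(1/\delta)/(4C_3)}\big\}.$$
The length on $\Omega$ is at most $C\Gamma(1/k+\delta^{3/4})$. This bound also holds if $k<1$, since the length never exceeds four.

Now $1/k\le Cr_{n,S}$. Also $\delta^{3/4}\sqrt{S\log n}\le\delta^{1/4}\sqrt{\log n}\le C$, so $\delta^{3/4}\le Cr_{n,S}$. On $\Omega$, the error of the midpoint is at most the length. Both quantities are bounded on $\Omega^c$, which therefore contributes at most $C/n\le Cr_{n,S}$ to their expectations. ∎

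**Proof of Remark 5.1.** In the two models used for Theorem 4(i), replace each pre-treatment outcome independently by $h_t(\xi)$ with probability $\zeta=1/(16JnS)$. The models remain in $\mathcal P_S(2)$ and keep their ATTs. Their sample distributions are now within $1/4$ in total variation, so the proof of Theorem 4(i) applies with a smaller constant.

It remains to check that equal pre-treatment distributions force equal latent distributions. Given a bounded measurable $f$ on $[-1,1]$, set $F(y)=f(6y)/\zeta$ for $|y|\le1/6$. Extend $F$ to a bounded function on $[-1,1]$ with $\int F(y)\,dy=\int yF(y)\,dy=0$. Then $\mathbb E[F(Y_t)\mid\xi,G]=f(\xi_t)$ for $t\le L$. By conditional independence, the distribution of $(Y_1,\dots,Y_L)$ determines $\mathbb E\prod_{t\le L}f_t(\xi_t)$ for all bounded measurable $f_1,\dots,f_L$. It therefore determines the distribution of $\xi$. ∎
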